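# On the variance cost of weight sharing in quantum convolutional neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observable on $m$ qubits can have $2^m$ distinct eigenvalues. Kardashin and Antipin identified this number as the reason why measuring more qubits lowers the prediction variance of a quantum neural network. We show that a quantum convolutional neural network which repeats the same gates along each layer meets a much stronger limit. Consider one-dimensional networks with bounded depth per layer, acting on periodic inputs of bounded range, such as $n$ copies of a qubit state. The $m$ output qubits then carry only $O(\log m)$ bits about the label, however large $n$ and the number of layers are. Hence the variance plus the squared bias, averaged over the labels, is at least an inverse power of $m$ for every final measurement. The same holds for ground states along a uniformly gapped, translation-invariant path that starts from a product state. A power law is the right form of the bound. With general two-qubit channels as gates and sufficiently many input qubits, wide enough networks with shared weights reach any fixed power of $m$ on a simple product family. Without sharing, they reach an error of order $4^{-m}$.

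## I. Introduction

In regression on quantum data, a circuit processes a labeled state $\rho_\alpha$, and the label is predicted by the expectation of an observable on $m$ output qubits. The variance of this observable sets the number of shots required. Kardashin and Antipin [1] studied how it depends on $m$. They solved the problem for a family of mixtures and for real two-dimensional families of pure states. They also found numerically that quantum convolutional neural networks (QCNNs) improve when more qubits are measured, and they attributed the effect to the number of distinct eigenvalues of the observable.

How much can be gained in this way? For a label uniform on $[0,1]$, the best mean squared error compatible with $2^m$ eigenvalues is $4^{-m}/12$. If the eigenvalue count were the only obstacle, each additional measured qubit would divide the error by four, given a large enough input.

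We show that a standard design choice prevents this. In the original QCNN [2], and in the usual form described in [1], the gates within a layer share their parameters. We prove that on short-range data such a network can improve only polynomially with $m$. We also construct networks which show that weight sharing is the cause.

Earlier analyses of QCNNs concern generalization [3], trainability [4], classical simulation [5], and the use of translation symmetry to save shots [6]. The closest information bounds are those for independent copies: $n$ copies of a finite-dimensional system carry $O(\log n)$ bits about their common state [7, 8]. Applied to the input, this gives a bound that grows with $n$. Applied to the output, it gives our result for tree networks, whose outputs are independent. Limits on classical trees with bounded messages are known as well [9].

A convolution, however, couples neighboring branches in every layer. The output is a finitely correlated state [10] whose bond dimension can grow exponentially with the number of layers. The stability bounds of [11] for such states depend on this dimension and on a smallest singular value, and we control neither. We therefore develop estimates that are free of both. Their role is borrowed from the theory of dissipative equations, where finitely many "determining modes" force an attractor to have finite dimension [12].

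Section II defines the networks and the data, and Section III introduces the tools. Section IV states the lower bound and gives the constructions. Section V discusses what remains open. The lower bound is proved in the Appendices.

## II. Problem statement

Throughout, $n$, $m$, $w$ and $r$ are powers of two, with $n=2^Lm$, $m\ge w\ge2$ and $n\ge r\ge2$. Logarithms are binary.

A QCNN of **width** $w$ consists of $L$ layers acting on a ring of $n$ qubits. Each layer applies a circuit of depth at most $w$, made of two-qubit gates on neighboring qubits, and then discards every second qubit. A gate may be any quantum channel, which allows noise and local auxiliary qubits.

The network is **weight-shared** if each layer is invariant under a shift by $w$ of its qubits. Different layers may be unrelated. Two brickwork rounds of identical convolutional blocks followed by a round of identical pooling blocks give $w=4$. We also allow the open-chain version, in which the gates between the first and last qubits are omitted.

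An input has **range** $r$ if it can be prepared in two steps:

1. Prepare the same state on each consecutive block of $r$ qubits.
2. Apply the same channel to each block of the partition shifted by $r/2$.

Products $\tau^{\otimes n}$ have range 2. Any nearest-neighbor circuit of depth at most $r/2$ and period $r$, applied to $|0\cdots0\rangle$, gives a state of range $r$. The dependence of $\rho_\alpha$ on $\alpha$ is only assumed to be measurable.

Let $\sigma_\alpha$ be the state of the $m$ qubits that leave the last layer. We measure any observable $M$ on them, possibly together with auxiliary qubits. In particular, an arbitrary fully connected final layer is allowed. With the bias $b_\alpha=\langle M\rangle_{\sigma_\alpha}-\alpha$, define the total error

$$
\mathcal E=\int_0^1\big(\Delta^2_{\sigma_\alpha}M+b_\alpha^2\big)\,d\alpha .
$$

For an unbiased observable this is the total variance studied in [1]. We ask how fast $\mathcal E$ can decrease with $m$ when $n$ is unrestricted.

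## III. Methods

We use standard entropy inequalities [13]. For a random label, the Holevo information of the output is $\chi=S(\mathbb E\sigma_\alpha)-\mathbb ES(\sigma_\alpha)$. It bounds the mutual information between $\alpha$ and any measurement outcome. Since $\mathcal E$ is the mean squared error of one shot, and the Gaussian maximizes entropy at a given variance, a uniform label gives

$$
\mathcal E\ge\frac{4^{-\chi}}{2\pi e}. \tag{1}
$$

We bound $\chi$ by counting. Suppose that, after at most $12w$ fixed qubits are removed, each $\sigma_\alpha$ lies within $\varepsilon$ in trace norm of one of $N$ fixed states. Then

$$
\chi\le\log N+24w+\varepsilon m+1. \tag{2}
$$

Indeed, each removed qubit accounts for at most two bits, and naming the nearest fixed state accounts for at most $\log N$ bits. The Fannes–Audenaert inequality bounds the rest by $\varepsilon m+1$.

To count the outputs, we extend the input and the layers periodically to an infinite chain. We call the state after $l$ layers the state at **level** $l$, and group its qubits into **cells** of $4w$ qubits. A **letter** is a Pauli string on one cell, so there are

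$$
q=4^{4w}
$$

letters. A word $v=a_1\cdots a_k$ specifies a Pauli string $P_v$ on $k$ consecutive cells. We denote its expectation at level $l$ by $\omega_l(v)$.

A **realization** of a function $f$ on words consists of matrices $K_a$ and vectors $\xi,\eta$, in any finite dimension, such that

$$
f(v)=\langle\xi|K_v|\eta\rangle,\qquad K_v=K_{a_1}\cdots K_{a_k}.
$$

Its **amplitude** is $\|\xi\|\|\eta\|$. It has **type** $(B,z)$ if, for every letter,

$$
K_a=F_a+Z_a,\qquad\|F_a\|_2\le B,\qquad\|Z_a\|\le z.
$$

Here $\|\cdot\|_p$ is the Schatten norm and $\|\cdot\|$ is the operator norm.

For two inputs of the same network we put $f_l=\omega_l-\omega_l'$, and measure this difference in two ways. With $\theta=1/(8q^3)$, let

$$
|f|_t=\max_{|v|\le t}|f(v)|,\qquad
\mathcal A(f)=\inf\{\text{amplitudes of realizations of $f$ of type }(6,\theta)\}.
$$

Clearly $|f|_t\le7^t\mathcal A(f)$. We will not need a triangle inequality for $\mathcal A$.

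## IV. Results

We first state the lower bound and extend it to ground states. We then construct networks that show how far it can be improved.

### A. Networks with shared weights

**Theorem 1.** *There are constants $c_w=2^{O(w)}$ and $C_w=2^{O(w^2)}$ with the following property. Let a weight-shared QCNN of width $w$ act on inputs $\rho_\alpha$ of range $r$. Assume that either $r\le w$ or $n\ge r\,m^{c_w}$. Then $\chi\le C_w\log m$ for every distribution of the label. Consequently, every observable has*

$$
\mathcal E\ge\frac{m^{-2C_w}}{2\pi e}.
$$

The full proof occupies Appendices A–C. It has four steps.

1. Once the cells exceed the range of the input, the state has a realization with $\|K_a\|_2\le1$, whatever its bond dimension.
2. A layer multiplies the matrices in pairs. This squares the small part $Z_a$, but enlarges $F_a$. Step 1 lets us shrink $F_a$ again by a change of basis with bounded condition number.
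3. As a result, a set of inputs can be split into boundedly many parts on which $\mathcal A(f_l)$ is halved a bounded number of layers later. Repeating this $O(\log m)$ times gives polynomially many parts.
4. Within one part, the outputs nearly agree on $O(\log m)$ cells. This forces them to be close in trace norm on all but $12w$ of the qubits.

The information bound needs some restriction on the range. Take a string of $m$ bits, repeat each bit $n/m$ times, and rotate the result randomly around the ring. This input is translation invariant. Pooling alone returns a rotation of the original string, so $\chi\ge m-\log m$ is possible.

### B. Ground states

**Corollary 2.** *Let $H_s$, $s\in[0,1]$, be translation-invariant Hamiltonians on the ring, whose local term has finite range, is independent of $n$, and is continuously differentiable in $s$. Assume that the ground state is unique, that the gap is bounded below uniformly in $s$ and $n$, and that the ground state of $H_0$ is a product state. If every $\rho_\alpha$ is the ground state of some $H_s$, the conclusions of Theorem 1 hold for all $n$, with $C_w$ replaced by a constant depending on $w$ and on the path.*

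The proof is in Appendix D. As an example, take the Ising Hamiltonian $\sum_i(Z_iZ_{i+1}+hX_i)$, whose field $h\in[0.05,2]$ is the label in [1]. After division by $h$, the fields $h\ge3/2$ lie on a uniformly gapped path that starts at $\sum_iX_i$ [14]. The error integrated over $[0.05,2]$ is at least the error integrated over $[3/2,2]$. On this task, therefore, every weight-shared QCNN of fixed width has a total error of at least an inverse power of $m$, for all chain lengths.

### C. Achievable errors

Consider $n$ copies of the one-qubit case of the mixture studied in [1]:

$$
\rho_\alpha=\Big(\alpha|0\rangle\langle0|+(1-\alpha)\frac{\mathbb 1}{2}\Big)^{\otimes n}. \tag{3}
$$

Theorem 1 applies to these inputs for all $n$.

**Theorem 3.** *For the inputs (3), the following errors are achievable with measure-and-prepare gates and a final measurement in the computational basis.*

*(a) For every $m$, there are QCNNs of width 2 without weight sharing such that $\mathcal E\to4^{-m}/12$ as $L\to\infty$.*

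*(b) For every $w\ge16$, every sufficiently large $m$, and every $L$ sufficiently large in terms of $m$ and $w$, there is a weight-shared QCNN of width $w$ with $\mathcal E\le m^{-\gamma_w}$, where $\gamma_w=2^{w/4-3}$.*

*Proof.* Each input qubit provides an independent bit $x$ with $\mathbb E(2x-1)=\alpha$. We use Valiant's amplifier [15] to compare $\alpha$ with a threshold $\alpha_0\in[0,1]$. Put $p_*=(\sqrt5-1)/2$, and draw a bit $y$ with

$$
\Pr(y=1\mid x)=p_*+\tfrac14(2x-1-\alpha_0). \tag{4}
$$

Then $p=\Pr(y=1)=p_*+(\alpha-\alpha_0)/4$. A layer of AND gates followed by a layer of OR gates, acting on independent copies, changes $p$ to

$$
2p^2-p^4=p+p(1-p)(p^2+p-1).
$$

Under iteration, $p$ tends to 1 if $\alpha>\alpha_0$ and to 0 if $\alpha<\alpha_0$.

(a) The $i$th binary digit of $\alpha$ is the parity of the comparisons with the thresholds in $2^{-i}\mathbb Z\cap(0,1)$. We compute these comparisons in disjoint subtrees below the $i$th output and combine them by XOR gates. For almost every $\alpha$, the output tends in probability to its first $m$ digits. We predict the midpoint of the corresponding interval. Dominated convergence gives the claim.

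(b) Now all subtrees must be identical, so we store the digits in a probability distribution. A register of $w/4$ qubits holds a bit $x$, a bit $y$, and a string of $d=w/4-2$ bits. A layer pairs neighboring registers and updates the left one, using one bit $x'$ or $y'$ of the right one. We need three kinds of update:

- Draw $y$ from $x'$ according to (4).
- Replace $y$ by $y\wedge y'$ or by $y\vee y'$.
- If $y'=1$, overwrite the string by a prescribed string with a prescribed probability.

Moving the control bit through the left register takes depth at most $w/2$. Sorting the left register into the surviving positions takes at most $w/2$ further rounds of swaps. Thus the width is $w$, and the registers remain independent and identically distributed.

Let $\pi$ be a strictly positive distribution on the $2^d$ strings. Apply the third update to each string in turn, with probability $\pi_i/(\pi_1+\dots+\pi_i)$ for the $i$th. If $\Pr(y=1)=1$, the string ends up distributed as $\pi$. If $\Pr(y=1)=0$, it is unchanged.

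Given such distributions $\pi^{(1)},\dots,\pi^{(N)}$, do the following for $i=1,\dots,N$: load $y$ with $\alpha_0=(i-1)/N$, amplify, and run this routine for $\pi^{(i)}$. As the amplification grows, the final distribution tends to $\pi^{(i)}$ for $\alpha\in((i-1)/N,i/N)$.

Put $k=\lceil m^{1/3}\rceil$ and take all distributions whose first $2^d-1$ probabilities lie in $\{1,\dots,k\}/(2^dk)$. Then $N=k^{2^d-1}$. By Hoeffding's inequality, the $4m/w$ output registers identify the distribution, except with probability $\exp(-\Omega_w(m^{1/3}))$. Predicting midpoints gives

$$
\limsup_{L\to\infty}\mathcal E\le\tfrac1{12}m^{-2(2^d-1)/3}+\exp(-\Omega_w(m^{1/3})).
$$

Finally, $2(2^d-1)/3\ge2^{d-1}=\gamma_w$ because $d\ge2$. ∎

### D. Number of measured qubits

Theorems 1 and 3 together give the following separation.

*Observation 1.* For the inputs (3), with $n$ unrestricted and general channels as gates, a total error $\mathcal E$ can be reached with $O(\log(1/\mathcal E))$ measured qubits if the weights are not shared. With shared weights and a fixed width $w\ge16$, the number of measured qubits needed is $(1/\mathcal E)^{\Theta_w(1)}$.

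At a given $m$, both kinds of network have the same final observables at their disposal. The number of eigenvalues therefore cannot account for the difference.

## V. Conclusion

For one-dimensional QCNNs of fixed width on periodic short-range data, weight sharing reduces the information in $m$ measured qubits from $m$ bits to $O(\log m)$ bits. Measuring more qubits can still lower the error, as observed in [1], but only as a power of $m$. Neither additional layers nor a larger input removes this limit.

We have not determined the best power. For the family (3) it lies between $2^{\Omega(w)}$ and $2^{O(w^2)}$. The constants are large, so the results describe scaling and give no useful bound for the values $m\le5$ simulated in [1]. Our constructions also use non-unitary gates and inputs much larger than the output. It remains open whether the information bound holds in two dimensions, or for label distributions concentrated near a critical point.

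## Appendix A: Realizations of the intermediate states

For an operator $O=\sum_vo_vP_v$ on $k$ cells, write $K(O)=\sum_vo_vK_v$. The Pauli coefficients satisfy $|o_v|\le\|O\|$.

### 1. A bound independent of the bond dimension

The following lemma is a quantum version of the representation of block factors by integral operators [16].

**Lemma 4.** *If the input has range $r$ and $w2^l\ge2r$, then $\omega_l$ has a realization with $\xi=\eta$ a unit vector, such that $\|K(O)\|_2\le\|O\|$ for every operator $O$ on $k\ge1$ consecutive cells.*

*Proof.* Measure distances in input sites. Place cuts between the cells of level $l$, at spacing $4w2^l$. Regard the preparation of the input as part of the circuit, starting from $|0\cdots0\rangle$.

The gates that straddle a cut, together with all gates in their past, lie within distance $w(2^l-1)+2r<2w2^l$ of that cut. These sets of gates are disjoint for different cuts, and we apply them first. This creates an independent bipartite state, or source, at each cut. The remaining gates form a channel that produces each cell from the two adjacent halves of sources. By periodicity, all sources are equal and all channels are equal.

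Purify the source as $\sum_i\sqrt{p_i}\,|i\rangle|i\rangle$, letting the channel discard the purifying system. For an operator $O$ on $k$ cells, apply the adjoint channels and take the expectation in the $k-1$ inner sources. This gives an operator $\hat O$ on the two outer halves, with $\|\hat O\|\le\|O\|$. Define

$$
K(O)_{(i,i'),(j,j')}=(p_ip_{i'}p_jp_{j'})^{1/4}\langle ij|\hat O|i'j'\rangle,
\qquad\xi_{(i,i')}=\delta_{ii'}\sqrt{p_i}.
$$

Matrix multiplication inserts the weight $\sqrt{p_jp_{j'}}$ of an inner source. Hence $K(O_1\otimes O_2)=K(O_1)K(O_2)$, and $\langle\xi|K(O)|\xi\rangle$ is the expectation of $O$. With $\varrho=\operatorname{diag}(p_ip_j)$, Hölder's inequality gives

$$
\|K(O)\|_2=\|\varrho^{1/4}\hat O\varrho^{1/4}\|_2\le\|\hat O\|.\qquad∎
$$

From now on we consider only levels with $w2^l\ge2r$. Taking a direct sum gives a realization of $f_l$ with amplitude 2 and

$$
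\|K_a\|_2\le\sqrt2,\qquad\|K(O)\|\le\|O\|. \tag{A1}
$$

In particular, $\mathcal A(f_l)\le2$.

### 2. The action of one layer

**Lemma 5.** *For each layer there are $\sqrt q\times\sqrt q$ matrices $T^c_{ba}$ with $\|T^c_{ba}\|_2\le q$ and the following property. Every realization of $f_l$ gives a realization of $f_{l+1}$ with matrices*

$$
K'_c=\sum_{a,b}T^c_{ba}\otimes K_bK_a. \tag{A2}
$$

*The amplitude is multiplied by at most $q^2\max_a\|K_a\|$.*

*Proof.* Mark every second cell. The gates of the layer that cross the midpoint of a marked cell, together with their past in the layer, form a channel $\mathcal U$ inside that cell. The remaining gates and the pooling form channels $\mathcal V$ between consecutive marked midpoints. Each $\mathcal V$ maps a half-cell, an unmarked cell and another half-cell to $4w$ qubits. These are the cells of level $l+1$.

Let $x,y$ label the $\sqrt q$ Pauli strings on a half-cell, with $P_0=\mathbb 1$. Expand

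$$
\mathcal U^\dagger(P_x\otimes P_y)=\sum_bU^{xy}_bP_b,\qquad
\mathcal V^\dagger(P_c)=\sum_{y,a,x}V^c_{yax}\,P_y\otimes P_a\otimes P_x.
$$

All coefficients have modulus at most one. Pulling a word back through the layer gives (A2), with

$$
(T^c_{ba})_{xx'}=\sum_yU^{xy}_bV^c_{yax'},\qquad
\xi'=|0\rangle\otimes\xi,\qquad
\eta'=\sum_{x,b}U^{x0}_b\,|x\rangle\otimes K_b\eta.
$$

For the empty word this yields the value of $f_l$ on the identity letter, which is zero, as required. The norm bounds follow from these formulas. ∎

If $K_a=F_a+Z_a$, we split each product in (A2) as

$$
K_bK_a=(F_bK_a+Z_bF_a)+Z_bZ_a.
$$

Thus a layer changes the type and the rank bound according to

$$
(B,z)\mapsto\big(q^3B(B+2z),\,q^3z^2\big),\qquad
\operatorname{rank}F'_c\le q^3\max_a\operatorname{rank}F_a. \tag{A3}
$$

## Appendix B: Two changes of basis

### 1. Restoring the type

We use two facts about realizations [17]. First, take the span of the vectors $K_v\eta$. Inside it, take the orthogonal complement of the vectors annihilated by all $\langle\xi|K_v$. If $W$ is the isometric inclusion of this subspace, compression by $W$ gives a realization of minimal dimension, whose matrix for a word $v$ is $W^\dagger K_vW$. Second, any two minimal realizations of the same function are similar.

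**Lemma 6.** *Suppose that $f$ has some realization with $\|K_a\|_2\le2$, of arbitrary amplitude. Let $(\xi,K,\eta)$ be another realization of $f$, of type $(B,z)$, where $0<z\le1\le B$. Then $f$ has a realization $\tilde K$ of type $(3,4z)$ and amplitude at most $\Gamma\|\xi\|\|\eta\|$. Moreover,*

$$
\tilde K_v=XK_vY\ \text{ for all words }v,\qquad\|X\|\|Y\|\le\Gamma. \tag{B1}
$$

*Here $\ln\Gamma$ is bounded by a fixed polynomial in $qB/z$.*

*Proof.* We may assume $f\ne0$. Compress both realizations to minimal ones, which increases no norm. By similarity and the polar decomposition, there is a Hermitian $H$ with $\|e^HK_ae^{-H}\|_2\le2$. Work in an eigenbasis of $H$, with eigenvalues $h_i$. Their spread is uncontrolled, so we replace $H$ by a bounded function of $H$.

Move the singular values of $F_a$ below $z$ into $Z_a$. Then $\|Z_a\|\le2z$ and $\operatorname{rank}F_a\le B^2/z^2$. Let $\Pi$ project onto the span of the ranges of all $F_a$ and $F_a^\dagger$, and put $\pi_i=\Pi_{ii}$. Then

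$$
|(F_a)_{ij}|^2\le B^2\pi_i\pi_j,\qquad\sum_i\pi_i\le N:=2qB^2/z^2.
$$

Set $\kappa=1/(2B^2N)$ and $T=\ln(2BN)$. Place a mass $\pi_i$ at each $h_i$. Scan the real line from left to right, and mark a point whenever the mass accumulated since the previous mark exceeds $\kappa$. There are at most $N/\kappa$ marks, and every interval without a mark has mass at most $\kappa$.

Let $U$ be the union of the closed intervals of radius $T$ around the marks. Let $\varphi(h)$ be the length of $U\cap(-\infty,h]$. Then $0\le\varphi\le2TN/\kappa$. The similarity

$$
\tilde K_a=e^{\varphi(H)}K_ae^{-\varphi(H)}
$$

gives the amplitude bound and (B1), with $\Gamma=e^{2TN/\kappa}$.

It remains to check the type. Put

$$
x_{ij}=h_i-h_j,\qquad y_{ij}=\varphi(h_i)-\varphi(h_j),\qquad
\mu_{ij}=e^{-|y_{ij}|}-e^{-|x_{ij}|}.
$$

Since $y_{ij}$ lies between $0$ and $x_{ij}$, we have $0\le\mu_{ij}\le1$. Writing $\circ$ for the entrywise product,

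$$
\tilde K_a=(e^{y_{ij}}-\mu_{ij})_{ij}\circ K_a+\mu\circ F_a+\mu\circ Z_a.
$$

We bound the three terms in turn.

*First term.* If $x_{ij}\le0$, then $e^{y_{ij}}-\mu_{ij}=e^{x_{ij}}$. Otherwise it lies in $[0,e^{x_{ij}}]$. So this term is dominated entrywise by $e^HK_ae^{-H}$, and its Hilbert–Schmidt norm is at most 2.

*Second term.* The pairs for which the closed interval between $h_i$ and $h_j$ contains no mark have $\sum\pi_i\pi_j\le\kappa N$. Suppose instead that the interval contains a mark. Either it lies inside $U$, and then $\mu_{ij}=0$, or it meets $U$ in length at least $T$, and then $\mu_{ij}\le e^{-T}$. Hence

$$
\|\mu\circ F_a\|_2^2\le B^2(\kappa N+e^{-2T}N^2)\le1.
$$

*Third term.* The kernel $e^{-|s-s'|}$ is positive definite with unit diagonal. Entrywise multiplication by it therefore does not increase the operator norm. As $\mu$ is a difference of two such kernels, $\|\mu\circ Z_a\|\le4z$. ∎

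### 2. Reducing the amplitude

Fix $t\ge1$ and $0<z\le1$. Let $g$ agree with $f$ on words of length at most $t$ and vanish on longer words. Consider the space with an orthonormal basis $|v\rangle$, $|v|\le t$, whose dimension is at most $q^{2t}$. Define

$$
S_a|v\rangle=z|av\rangle\quad(|v|<t),\qquad S_a|v\rangle=0\quad(|v|=t).
$$

Take the empty word as the right vector and $\sum_vg(v)z^{-|v|}\langle v|$ as the left vector. This realizes $g$ with

$$
\|S_a\|\le z,\qquad\text{amplitude}\le(q/z)^t|f|_t. \tag{B2}
$$

Amplitudes add under direct sums, once each summand is rescaled to have $\|\xi\|=\|\eta\|$. A direct sum thus gives a realization $(\xi,K,\eta)$ of $f-g$, which vanishes on all words of length at most $t$.

For this realization, let $V_i=\operatorname{span}\{K_v\eta:|v|\le i\}$ and $V_{-1}=0$. Let $\Pi_i$ project onto $V_i\ominus V_{i-1}$ for $0\le i\le t$, and let $\Pi_{t+1}$ project onto $V_t^\perp$. Then

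$$
\Pi_0\eta=\eta,\qquad\Pi_{t+1}\xi=\xi,\qquad
\Pi_iK_a\Pi_j=0\quad\text{for }i>j+1. \tag{B3}
$$

**Lemma 7.** *If $f$ has a realization of type $(3,\theta/2)$ and amplitude $A$, then for every $t\ge1$,*

$$
\mathcal A(f)\le2^{-t}A+2(2q/\theta)^t|f|_t.
$$

*Proof.* Use the construction above with $z=\theta/2$. The realization of $f-g$ still has type $(3,\theta/2)$. Conjugate it by $\sum_i2^i\Pi_i$. By (B3), the amplitude is divided by $2^{t+1}$, and $K_a$ becomes $2\Phi(K_a)$, where

$$
\Phi(Y)=\sum_{i,j}2^{-|i-j-1|}\,\Pi_iY\Pi_j.
$$

The numbers $2^{-|k|}$ are the Fourier coefficients of a probability measure on the circle, the Poisson kernel. Hence $\Phi$ is an average of unitary conjugations multiplied by phases. It increases neither $\|F_a\|_2$ nor $\|Z_a\|$, so the new realization has type $(6,\theta)$. Adding $g$ back by (B2) proves the claim. ∎

## Appendix C: Counting the output states

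### 1. Splitting a set of inputs

**Lemma 8.** *There are integers $j=O(w)$ and $\Lambda$, with $\log\Lambda=2^{O(w^2)}$, such that the following holds. Suppose that all pairs in a set of inputs satisfy $\mathcal A(f_l)<\varepsilon$. Then the set can be split into at most $\Lambda$ parts, within each of which all pairs satisfy $\mathcal A(f_{l+j})<\varepsilon/2$.*

*Proof.* We first follow a single pair through $j$ layers, and choose $j$ afterwards.

*Amplitude.* Start from a realization of type $(6,\theta)$ and amplitude below $\varepsilon$. By (A3), one layer gives type $(37q^3,\theta/8)$. Lemma 6 applies because of (A1), and returns the type to $(3,\theta/2)$, with $\ln\Gamma=q^{O(1)}$. Repeating this gives a realization $\tilde K$ of $f_{l+j}$ of type $(3,\theta/2)$ and amplitude below $(7q^2\Gamma)^j\varepsilon$.

Let $t$ be the least integer with $2^t>4(7q^2\Gamma)^j$, and put $\delta=(\theta/2q)^t/8$. Lemma 7 gives

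$$
|f_{l+j}|_t\le\delta\varepsilon\quad\Longrightarrow\quad\mathcal A(f_{l+j})<\varepsilon/2. \tag{C1}
$$

*Approximate rank.* In the initial realization we can arrange $\|Z_a\|\le2\theta$ and $\operatorname{rank}F_a\le36/\theta^2\le q^7$. Apply (A2) $j$ times without Lemma 6. By (A3), the resulting matrices lie within $4^{-2^j}$, in operator norm, of matrices of rank at most $q^{3j+7}$.

Relation (B1) survives (A2), with $X,Y$ replaced by $\mathbb 1\otimes X,\mathbb 1\otimes Y$. So $\tilde K_a$ arises from these matrices by left and right multiplications whose norms have product at most $\Gamma^j$. Truncating its singular value decomposition to rank $q^{3j+7}$ therefore changes it by at most $\Gamma^j4^{-2^j}$.

Both $\tilde K_a$ and its truncation have norm at most 4. On words of length at most $t$, the truncation thus changes $f_{l+j}/\varepsilon$ by at most

$$
2^t\cdot t4^t\cdot\Gamma^j4^{-2^j}\le32^t\,4^{-2^j}.
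$$

Since $t\le jq^{O(1)}$, this is at most $\delta/4$ for some $j=O(\log q)=O(w)$. Fix such a $j$.

*Splitting.* Fix a reference input in the set, and apply the above to its difference with each other input. The truncated realization is supported on the span of its two vectors and the ranges of its matrices and their adjoints. This span has dimension at most $D=2q^{3j+8}+2=2^{O(w^2)}$, and we embed it in $\mathbb C^D$.

Normalize the realization so that it represents the truncated $f_{l+j}/\varepsilon$ and its two vectors have equal norm. Round all entries to a grid fine enough to change the function by at most $\delta/4$ on words of length at most $t$. A mesh of $\delta\,2^{-O(t)}/D$ suffices. There are $O(qD^2)$ entries, each of modulus at most $2^t$. Hence the number $\Lambda$ of possible results satisfies $\log\Lambda=2^{O(w^2)}$.

Group the inputs by the result of the rounding. Two inputs in one group satisfy $|f_{l+j}|_t\le\delta\varepsilon$, so (C1) applies. ∎

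### 2. From short words to the trace norm

Summing Pauli coefficients would lose a factor exponential in $m$. The next lemma avoids this loss.

**Lemma 9.** *Put $R=32q^3$ and $z_0=q^{-2R}/(4q)$. Let $s\ge2$, $t=Rs$ and $k>t$ be integers. If $|f_l|_t\le(z_0/q)^t$, then the two states at level $l$ differ by at most $12qk\,2^{-s}$ in trace norm on $k$ consecutive cells.*

*Proof.* Take the direct sum of (A1) and (B2), with $z=z_0$. This is a realization $(\xi,K,\eta)$ of $f_l-g$ with amplitude at most 3. It satisfies (B3) and agrees with $f_l$ on words of length $k$. It also satisfies $\|K(O)\|\le\|O\|$, because $qz_0\le1$. By duality, for all vectors $x,y$ and every length $h\ge0$,

$$
\Big\|\,q^{-h/2}\sum_{|u|=h}\langle x|K_u|y\rangle P_u\Big\|_1\le\|x\|\|y\|. \tag{C2}
$$

*A stretch with small matrices.* Divide $\Pi_1,\dots,\Pi_t$ into $R$ groups of $s$ consecutive projectors. The squared Hilbert–Schmidt norms of the matrices from (A1) sum to at most $2q$. So one group has a total projector $Q$ for which this part of every $QK_a$ has Hilbert–Schmidt norm at most $\sqrt{2q/R}=1/(4q)$. For $p\ge s$, the other part obeys $\|S_a\|_p\le z_0q^{2t/p}\le1/(4q)$. Therefore

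$$
\|QK_a\|_p\le\frac1{2q}\qquad(p\ge s).
$$

Let $Q_-$ and $Q_+$ be the sums of all the $\Pi_i$ below and above this group. For a word $v=a_0a_1\cdots a_p$, define

$$
G_v=Q_+K_{a_0}\,(QK_{a_1})\cdots(QK_{a_p})\,Q_-.
$$

By (B3), $G_v=0$ unless $p\ge s$. In that case Hölder's inequality gives $\|G_v\|_1\le(2q)^{-p}$. Thus

$$
\sum_v\|G_v\|_1\le\sum_{p\ge s}q^{p+1}(2q)^{-p}=2q\,2^{-s}=:\beta.
$$

*Expansion in crossings.* In $\langle\xi|K_{a_1}\cdots K_{a_k}|\eta\rangle$, insert $\mathbb 1=Q_++Q+Q_-$ at both ends and between all factors. By (B3), every nonzero term starts with $Q_+$ and ends with $Q_-$. It therefore contains a crossing, that is, a consecutive pattern $Q_+,Q,\dots,Q,Q_-$, where the run of $Q$'s may be empty. Distinct crossings occupy disjoint positions. Inclusion–exclusion over the nonempty sets of crossings gives

$$
f_l(a_1\cdots a_k)=\sum_{i\ge1}(-1)^{i-1}\sum
\langle\xi|K_{u_0}G_{v_1}K_{u_1}\cdots G_{v_i}K_{u_i}|\eta\rangle.
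$$

The inner sum runs over the factorizations $a_1\cdots a_k=u_0v_1u_1\cdots v_iu_i$ with nonempty $v_1,\dots,v_i$. Terms with two adjacent $G$'s vanish, since $Q_-Q_+=0$.

Substitute this into the difference of the density matrices, $q^{-k/2}\sum_{|v|=k}f_l(v)P_v$. Fix the words $v_1,\dots,v_i$ and their starting positions. Expand each $G$ in its singular value decomposition, and sum over $u_0,\dots,u_i$. Every resulting term is a tensor product of operators of the form (C2) and of Pauli strings normalized to trace norm one. Together, these terms have trace norm at most $3\|G_{v_1}\|_1\cdots\|G_{v_i}\|_1$.

There are at most $k^i$ choices of starting positions. The trace norm of the difference is therefore at most $3\sum_{i\ge1}(k\beta)^i$, which is at most $6k\beta$ when $k\beta\le1/2$. When $k\beta>1/2$, the bound $6k\beta$ holds trivially. ∎

### 3. Proof of Theorem 1

Choose $s=O(w\log m)$ such that $12q(m+Rs)2^{-s}\le1/m$, and put $t=Rs$ and $k=m+t$. Next choose $J\le2^{O(w)}\log m$ such that

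$$
7^t\,2^{2-J}\le(z_0/q)^t.
$$

With $j$ from Lemma 8, fix $c_w=2^{O(w)}$ so that $m2^{Jj}\le m^{c_w}$.

Suppose first that $n\ge rm^{c_w}$. Then the level $l_0=L-Jj$ satisfies $2^{l_0}\ge r$, so Lemma 4 applies from this level on. All pairs of inputs have $\mathcal A(f_{l_0})<4$. Applying Lemma 8 $J$ times splits the inputs into at most $\Lambda^J$ parts, within which $\mathcal A(f_L)<2^{2-J}$. By Lemma 9, outputs from one part differ by at most $1/m$ in trace norm on $k$ cells of the infinite chain.

Now return to the finite network. Remove $2w$ output qubits at each end, and then any incomplete cells. This removes at most $12w$ qubits. The past light cone of the remaining cells does not reach the ends, so their state is the same as in the infinite chain. Choosing one representative from each part and applying (2), we obtain

$$
\chi\le J\log\Lambda+24w+2\le2^{O(w^2)}\log m.
$$

It remains to treat the case $r\le w$ and $n<rm^{c_w}$. The input is specified by one state and one channel on $r$ qubits, and hence by $2^{O(w)}$ bounded real parameters. A grid of mesh $2^{-O(w)}/(nm)$ in these parameters divides the inputs into sets of trace-norm diameter at most $1/m$. The network does not increase this distance. So (2) gives $\chi\le2^{O(w)}\log(nm)\le2^{O(w)}\log m$.

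In both cases, the bound on $\mathcal E$ follows from (1). ∎

## Appendix D: Gapped ground states

Here we prove Corollary 2. We use quasi-adiabatic continuation [18] in the following form. Under the stated hypotheses, the ground states are $\psi_s=U_s\psi_0$, where $U_s$ is generated by a translation-invariant, $s$-dependent interaction. The total norm of its terms that contain a given site and have diameter above $r$ decays faster than any power of $r$, uniformly in $n$. The evolution generated by any subset of these terms obeys a Lieb–Robinson bound with the same kind of decay.

We cut this evolution into blocks, following [19]. Let $U_s^0$ be generated by the terms contained in consecutive blocks of $r$ qubits. Then $(U_s^0)^\dagger U_s$ is generated by the terms that cross block boundaries, conjugated by $U_s^0$. Drop the terms of diameter above $r/4$. Replace the remaining contribution of each boundary by its normalized partial trace onto the $r$ qubits centered there.

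By the decay and the Lieb–Robinson bound, the generator changes by $O(nr^{-p})$ for every fixed $p$. The new generator is a sum of identical terms on disjoint blocks. Hence

$$
\big\|U_s-U_s^0\,W_s^{\otimes n/r}\big\|=O(nr^{-p}),
$$

where the unitaries $W_s$ act on the blocks shifted by $r/2$. Since $\psi_0$ is a translation-invariant product state, $\psi_s$ lies within $O(nr^{-p})$ of a state of range $r$.

If $n\ge m^{2c_w}$, let $r$ be the largest power of two not exceeding $\sqrt n$, and take $p=4$. The approximation error is $O(1/n)$, and $n\ge rm^{c_w}$. The representatives from Appendix C then approximate the true outputs to within $O(1/m)$, and (2) gives $\chi=O(\log m)$.

If $n<m^{2c_w}$, we use $\|\partial_s\psi_s\|=O(n)$. A set of $O(nm)$ values of $s$ approximates all inputs to within $1/m$. Again (2) gives $\chi=O(\log m)$. ∎
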